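# Elicitability and Knowledge-Free Elicitation under Budget Balance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rewards for unverifiable information are often paid out of a fixed pool, so that one participant's gain is another's loss. Without this constraint, Zhang and Chen showed that signals can be elicited exactly when the information structure is stochastically relevant. We determine how much of their theory survives budget balance, for three or more risk-neutral agents with finite signal spaces and a common prior. We identify the maximal elicitable set by a partition refinement procedure, show that every obstruction to balance is a generalized parity, and give a mechanism that attains the set. Balance can be exponentially expensive even when it is possible. For a fixed number of agents and bounded payments, it can reduce the penalty for lying from a constant to a quantity exponentially small in the number of signals. Finally, we consider knowledge-free mechanisms in which agents act only on their own signals and posteriors. One balanced mechanism of this kind handles all full-support structures resolved by one round of refinement. No such mechanism handles all those resolved by two.

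**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Information Elicitation, Peer Prediction, Budget Balance, Lower Bounds

## 1. INTRODUCTION

Many systems that collect opinions cannot let their total payment depend on what they are told. A labeling contest divides a prize announced in advance, and a decentralized oracle redistributes its members' deposits. A fixed total also removes the operator's financial reason to tamper with the reports. Mechanisms with a fixed total are called *budget balanced*.

In the original Peer Prediction method [11], balance is easy. Each agent is scored against one peer, and a third agent pays the score. Zhang and Chen [18] enlarged the scope of the method by scoring each agent against all of her peers jointly. Their Generalized Peer Prediction mechanism works whenever different signals induce different posteriors on the other agents' signals, a condition called *stochastic relevance*, and they proved this condition necessary. Their Knowledge-Free Peer Prediction mechanism dispenses with the designer's knowledge of the prior under a slightly stronger condition.

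Joint scoring, however, leaves no disinterested agent to pay the score. Suppose that $n\ge3$ signals in $\{-1,+1\}$ have the *noisy parity* distribution

$$P(\theta)=2^{-n}\Big(1+\tfrac12\prod_i\theta_i\Big).$$

Both mechanisms of [18] elicit these signals. But if any one agent replaces her signal by a coin flip, the reports become uniform, whichever agent it was. Deterring every agent from doing this requires paying everyone less under uniform reports, which a fixed total forbids. This example raises three questions:

- Which information structures can be elicited with a balanced budget?
- When balance is possible, how much can it weaken incentives?
- Does a balanced mechanism need to know the information structure?

We answer the first question exactly, for every query in the model of [18]. A refinement procedure divides each agent's signals into blocks, and a query is elicitable if and only if each final block admits a common truthful answer (Theorems 1 and 2). The procedure fails to separate all signals precisely when the structure contains a generalization of the example above.

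For the second question, suppose the procedure separates all signals in $d$ rounds, each time by a statistical gap of at least $\delta$. With payments in $[-1,1]$, our mechanism makes every lie cost at least $(\delta^2/8n)^d$. We prove that, for fixed $n$, the exponential decay is unavoidable (Theorem 3). In particular, there are structures with $3d+1$ signals on which Generalized Peer Prediction has a penalty bounded below independently of $d$, while the best balanced penalty is positive but at most $3^{1-d}$.

For the third question, asking everyone to announce the whole prior works, by a standard argument. Knowledge-Free Peer Prediction and the truth serums [12, 17] ask for less: an agent uses only her own signal and posterior. We give a balanced mechanism with this property for all full-support structures resolved in one round (Theorem 4). We prove that none exists for two rounds, even with three signals (Theorem 5).

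Section 1.1 reviews related work and Section 2 gives the model. Sections 3, 4 and 5 take up the three questions in order, and Section 6 concludes.

### 1.1 Other Related Work

The closest earlier work is on balanced Bayesian mechanisms. The existence of balanced transfers that make truthful reporting strictly optimal is *Condition B* of d'Aspremont and Gérard-Varet [7], and a weaker relative is their *Condition C* [6]. Both are treated by d'Aspremont, Crémer and Gérard-Varet [4, 5], and both hold generically with three or more agents. Johnson, Pratt and Zeckhauser [8] and Aoyagi [1] give sufficient conditions for balance, and the first rounds of our construction are in their spirit. More recently, d'Aspremont and Crémer [3] study implementation when types fall into classes with equal beliefs.

These conditions are linear feasibility problems, and their duals are known. The principle that balance fails when a deviation could have been anyone's is also central to Kosenok and Severinov [10] and Rahman and Obara [14]. Our contribution to this line is to reduce the existence question, for a common prior, to a single canonical profile of partitions. To our knowledge, this characterization and both lower bounds are new.

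Among knowledge-free mechanisms, Schoenebeck and Yu [15] make truthful reporting the best-paid equilibrium, up to relabeling, for three heterogeneous agents. That guarantee relies on a variable total payment. Our knowledge-free mechanism fines inconsistent forecasts, an idea used for symmetric priors by Radanovic and Faltings [13] and Kong and Schoenebeck [9].

## 2. THE SETTING

We use the model of [16, 18]. There are $n\ge3$ risk-neutral agents. Agent $i$ observes a signal $\theta_i$ in a finite set $\Theta_i$. An *information structure* $I$ is a common prior on an outcome $\omega$ in a finite set $\Omega$ and the signal profile $\theta\in\Theta=\prod_i\Theta_i$. We write $P$ for the law of $\theta$ and $P_i$ for the law of $\theta_i$, and assume $P_i(a)>0$ for all $a\in\Theta_i$. The *posterior* of signal $a$ is the law $P(\cdot\mid a)$ of $\theta_{-i}$ given $\theta_i=a$. The structure is *stochastically relevant* if each agent's signals have distinct posteriors. It has *full support* if $P(\theta)>0$ for all $\theta$.

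A *query* $(C,T)$ gives each agent a set $C_i$ of answers and, for each signal $a$, a set $T_i(I,a)$ of answer distributions that count as truthful. In the *signal query*, the only truthful answer at $a$ is $a$.

A *mechanism* consists of action spaces $A_i$, answer maps $\gamma_i:A_i\to C_i$, and payments $h_i:\prod_jA_j\to\mathbb R$. It may depend on $I$, and is *knowledge-free* if it does not. It is *balanced* if $\sum_ih_i=0$ at every action profile. Adding constants gives any other fixed total.

Action spaces may be infinite and strategies $s_i:\Theta_i\to\Delta(A_i)$ may be mixed. We assume that the expected payments below are finite. A sequential or randomized mechanism in which an agent's plan fixes her answer, such as Knowledge-Free Peer Prediction, is covered by treating plans as actions.

A Bayesian Nash equilibrium is *quasi-strictly truthful* if every best response of every agent gives truthful answers. A mechanism *elicits* a query if it has such an equilibrium.

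Given an equilibrium $s$, let $H_i(x)$ be agent $i$'s expected payment when each agent $j$ plays $s_j(x_j)$. Her loss from imitating signal $b$ when she has signal $a$ is

$$\ell_i(a,b)=\sum_{\theta_{-i}}P(\theta_{-i}\mid a)\,\big[H_i(a,\theta_{-i})-H_i(b,\theta_{-i})\big]\ \ge 0.$$

The *penalty* of the equilibrium is the minimum of $\ell_i(a,b)$ over all $i$ and $a\ne b$. Eliciting the signal query requires a positive penalty. In a balanced mechanism, $\sum_iH_i=0$.

We write $\langle\mu,H\rangle=\sum_\theta\mu(\theta)H(\theta)$. We use the quadratic scoring rule $R(q,y)=1-\frac12\|q-e_y\|_2^2\in[0,1]$, where $e_y$ is the point mass at $y$. If $y$ has law $q$, forecasting $q'$ instead of $q$ lowers the expected score by $\frac12\|q-q'\|_2^2$.

## 3. THE MAXIMAL QUERYABLE SET UNDER BUDGET BALANCE

### 3.1 An Upper Bound

Agent $j$ can safely pay a score that ignores her report. Once part of her report is secured by strong incentives, she can also pay a smaller score that depends on that part. The following definition repeats this step.

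**Definition 1.** *Let $\Pi_i^0=\{\Theta_i\}$, and write $[a]^t$ for the block of the partition $\Pi_i^t$ containing $a$. For $t\ge1$ and $j\neq i$, let $q_{ij}^t(a)$ be the law, given $\theta_i=a$, of*

$$Y_{ij}^t(\theta_{-i})=\big([\theta_j]^{t-1},\ \theta_{-(i,j)}\big).$$

*Signals $a,b$ share a block of $\Pi_i^t$ if and only if $q_{ij}^t(a)=q_{ij}^t(b)$ for all $j\ne i$.*

If the profile $\Pi^t=(\Pi^t_i)_i$ refines $\Pi^{t-1}$, then $Y^t_{ij}$ is a function of $Y^{t+1}_{ij}$, so $\Pi^{t+1}$ refines $\Pi^t$. The procedure therefore stabilizes. The *depth* $d$ is the least $t$ with $\Pi^{t+1}=\Pi^t$, and the blocks of $\Pi^d$ are the *final blocks*. The structure satisfies *iterated stochastic relevance* if all final blocks are singletons.

We next describe what the procedure cannot separate. For any partition $\Pi_i$ of $\Theta_i$, let $K_i$ be the operator that resamples agent $i$'s signal within its block $B$:

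$$(K_i\mu)(a,\theta_{-i})=\frac{P_i(a)}{P_i(B)}\sum_{b\in B}\mu(b,\theta_{-i}),\qquad a\in B.$$

These operators are idempotent, and operators of different agents commute. For one agent, composing the operators of a partition and of a refinement, in either order, gives the operator of the coarser partition.

**Definition 2.** *A profile of partitions is* untraceable *if $K_1P=\dots=K_nP$.*

The common value is fixed by every $K_i$, so it equals $K_1\cdots K_nP$. Hence a profile is untraceable exactly when, *given the blocks $B_1,\dots,B_n$ of all agents, any $n-1$ of the signals are independent, with laws $P_i(\cdot\mid B_i)$*. The singleton profile is always untraceable. Under noisy parity, so is the profile with one block per agent.

**Lemma 1.** *The profile $\Pi^d$ is untraceable, and every untraceable profile refines it. Moreover, $d\le 2\min_i|\Theta_i|-1$.*

*Proof.* Let $K_i^t$ be the operator of $\Pi_i^t$. The distribution $(K_j^{t-1}P)(a,\cdot)/P_i(a)$ is obtained from $q_{ij}^t(a)$ by spreading the mass of each block of agent $j$ in fixed proportions. Thus, for any partition $\Pi_i$ with operator $K_i$,

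$$q_{ij}^t\text{ is constant on the blocks of }\Pi_i\iff K_iK_j^{t-1}P=K_j^{t-1}P.\tag{1}$$

Since $\Pi^{d+1}=\Pi^d$, two applications of (1) give $K_j^dP=K_i^dK_j^dP=K_i^dP$. So $\Pi^d$ is untraceable.

Now let $\Pi$ be untraceable, so that $K_iK_jP=K_jP$. It refines $\Pi^0$. If it refines $\Pi^{t-1}$, then $K_j^{t-1}=K_j^{t-1}K_j$, and for $i\ne j$,

$$K_iK_j^{t-1}P=K_j^{t-1}K_iK_jP=K_j^{t-1}K_jP=K_j^{t-1}P.$$

By (1), it refines $\Pi^t$. By induction, it refines $\Pi^d$.

Finally, let agent $i$ have $m$ signals. Two consecutive members of $\Pi_i^0,\Pi_i^2,\dots,\Pi_i^{2m}$ coincide, so $\Pi_i^t=\Pi_i^{t+1}=\Pi_i^{t+2}$ for some $t\le2m-2$. For $j\ne i$, (1) gives

$$K_j^{t+1}P=K_i^{t+2}K_j^{t+1}P=K_j^{t+1}K_i^tP=K_i^tP=K_i^{t+1}P.$$

So $\Pi^{t+1}$ is untraceable and refines $\Pi^d$. The two are therefore equal, and $d\le t+1$. □

Call a query *block answerable* if, for each agent $i$ and each of her final blocks $B$, there is an answer whose point mass lies in $T_i(I,a)$ for all $a\in B$.

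**Theorem 1.** *In every equilibrium of every balanced mechanism, $\ell_i(a,b)=0$ whenever $a$ and $b$ share a final block. Consequently, a balanced mechanism can elicit only block answerable queries.*

*Proof.* Let $Q$ be the common value of the $K_i^dP$. Expanding the definition of $K_i^d$ gives

$$\langle P-Q,H_i\rangle=\sum_{B\in\Pi_i^d}\ \sum_{a,b\in B}\frac{P_i(a)P_i(b)}{P_i(B)}\,\ell_i(a,b).\tag{2}$$

By balance, the left sides sum to zero over $i$. All terms on the right are nonnegative, so all vanish.

Fix a final block $B$ and $b\in B$. We have shown that $s_i(b)$ is optimal at each $a\in B$, so $s_i(b)$-almost every action is optimal at $a$. Since $B$ is finite, some action $\alpha$ is optimal at all $a\in B$. If the equilibrium is quasi-strictly truthful, $\gamma_i(\alpha)$ is a truthful answer throughout $B$. □

### 3.2 A Matching Mechanism

For $d\ge1$, define the *gap* $\delta>0$ as the largest number such that

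$$\max_{j\ne i}\|q_{ij}^t(a)-q_{ij}^t(b)\|_2\ge\delta$$

whenever two signals $a,b$ of an agent $i$ are first separated in round $t$. Put $\eta=\delta^2/(8n)$, and note that $\eta<1/2$. The *Balanced Peer Prediction* mechanism is as follows:

1. Each agent $i$ reports a signal $x_i$.
2. For each $t=1,\dots,d$ and each ordered pair $i\ne j$, agent $j$ pays agent $i$
$$\frac{\eta^{t-1}}{2n}\,R\big(q_{ij}^t(x_i),\,Y_{ij}^t(x_{-i})\big).$$

If $d=0$, no payments are made.

**Theorem 2.** *Balanced Peer Prediction is balanced and has payments in $[-1,1]$. If the other agents are truthful, a report in the true final block earns the same as the truth, and any other report loses at least $(\delta^2/8n)^d$ in expectation.*

*Proof.* Every payment is a transfer between agents. An agent's total receipts and total outlays each lie between $0$ and $\frac{n-1}{2n(1-\eta)}\le1$. Both depend on her report only through its final block.

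Suppose agent $i$ has signal $a$ and reports $b$, where the two are first separated in round $t$. By properness, none of her expected receipts increases. By the definition of the gap, one of them falls by at least

$$\frac{\eta^{t-1}}{2n}\cdot\frac{\delta^2}{2}=2\eta^t.$$

Her outlays in round $r$ depend on her report only through $[x_i]^{r-1}$, so they are unchanged for $r\le t$. In the later rounds she saves at most $\frac{n-1}{2n}\sum_{r>t}\eta^{r-1}\le\eta^t$. Her net loss is at least $\eta^t\ge\eta^d$. □

**Corollary 1.** *A query can be elicited by a balanced mechanism if and only if it is block answerable. In particular, the following are equivalent:*

*(a) The signal query can be elicited by a balanced mechanism.*

*(b) The structure satisfies iterated stochastic relevance.*

*(c) The only untraceable profile is the singleton profile.*

*Proof.* Theorem 1 gives necessity. For sufficiency, use Theorem 2 with $\gamma_i$ mapping each report to a common truthful answer of its final block. Lemma 1 gives the equivalence of (b) and (c). □

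Thus, for a common prior, Condition B is iterated stochastic relevance. The same partitions settle Condition C, which in the form of [5] requires that for every $\rho:\Theta\to\mathbb R$ there be payments $h_i:\Theta\to\mathbb R$ that sum to $\rho$ and make truthful reporting an equilibrium.

**Corollary 2.** *A common prior satisfies Condition C if and only if signals in the same final block have the same posterior.*

*Proof.* Under Condition C, summing (2) gives $\langle P-Q,\rho\rangle\ge0$ for every $\rho$. Hence $P=Q=K_i^dP$ for every $i$, which says that posteriors are constant on final blocks.

Conversely, let $\bar\rho(a)=\mathbb E[\rho(\theta)\mid\theta_1=a]$. Pay agent 1 the amount $\rho(x)-\bar\rho(x_1)$, pay agent 2 the amount $\bar\rho(x_1)$, and pay the others nothing. Agent 1 expects zero from every report in her true final block, and no other agent affects her own payment. Adding a large multiple of Balanced Peer Prediction deters the remaining lies. □

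The characterization also shows that the classical model needs many outcomes to contain an obstruction. The last step of the proof is the elementary bound on moment matching noted by Chen and Moitra [2].

**Corollary 3.** *If the signals are independent given $\omega$ and $|\Omega|\le n$, then stochastic relevance suffices for balanced elicitation of the signal query.*

*Proof.* Suppose the structure is stochastically relevant but some final block is not a singleton. Then $P\ne Q$. So we may condition on a profile of blocks under which the signals are $(n-1)$-wise independent but not independent. They remain independent given $\omega$. Under this conditioning there are mean-zero functions $f_i(\theta_i)$ with $\mathbb E\prod_if_i\ne0$. The functions $\mathbb E[f_i\mid\omega]$ are then nonzero, orthogonal to the constants, and pairwise orthogonal. Hence $|\Omega|\ge n+1$. □

## 4. THE PRICE OF BUDGET BALANCE

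The guarantee of Theorem 2 decays exponentially with the depth. We now show that, in the worst case, every mechanism suffers such a decay. The bound also accounts for mechanisms that are only approximately balanced.

**Theorem 3.** *Let $n\ge3$, $d\ge2$ and $0<\varepsilon\le1/3$. Put $N=n3^{n-1}$ and $c_n=N^{-3/2}$. There is an information structure, symmetric in the agents and with $3d+1$ signals per agent, such that:*

*(a) It satisfies iterated stochastic relevance, with depth $d$ and gap at least $c_n\varepsilon$.*

*(b) Generalized Peer Prediction, with payments $R(P(\cdot\mid x_i),x_{-i})\in[0,1]$, has penalty at least $(c_n\varepsilon)^2/2$.*

*(c) For any mechanism with $|h_i|\le1$ for all $i$ and $|\sum_ih_i|\le\beta$, every equilibrium has penalty at most $\varepsilon^{d-1}+\beta$.*

*Proof.* **The structure.** There is one signal $\bot$ at *level* 0. At each level $k=1,\dots,d$ there are three signals $(k,z)$, with *marks* $z\in\{-1,0,1\}$. Define three signed measures supported on level $k$ by

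$$\nu_k(k,\pm1)=\frac{1-\varepsilon}2,\qquad\nu_k(k,0)=\varepsilon,$$

$$u_k(k,z)=z\,\nu_k(k,z),\qquad w_k(k,z)=\big(\mathbf 1[z=0]-\varepsilon\big)\nu_k(k,z).$$

Both $u_k$ and $w_k$ have total mass zero. Let $\nu_0=w_0$ be the point mass at $\bot$.

For $1\le k\le d$ and each agent $j$, define two product measures on $\Theta$:

- $U_{kj}$ has factor $\nu_{k-1}$ for agent $j$ and $\nu_k$ for everyone else.
- $V_{kj}$ has factor $w_{k-1}$ for agent $j$ and $u_k$ for everyone else.

Set

$$P=\frac1{nd}\sum_{k=1}^d\sum_{j=1}^n\,(U_{kj}+V_{kj}).$$

We have $|V_{kj}|\le U_{kj}$ pointwise, and $V_{kj}$ has at least two factors of mass zero. So $P$ is a probability distribution, and the $V$ terms affect neither the joint law of the levels nor any single agent's marginal. Thus $P_i(k,z)=\pi_k\nu_k(k,z)$, where $\pi_k=1/d$ for $1\le k<d$ and $\pi_d=(n-1)/(nd)$.

**Parts (a) and (b).** We claim that, for $1\le t\le d$, the blocks of $\Pi_i^t$ are the single signals at levels up to $t$ and the whole levels above $t$.

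The first round separates different levels. Take $j\ne i$ and a third agent $g$, whose signal is part of $Y^1_{ij}$. If $i$ is at level 0, then $g$ is surely at level 1. If $i$ is at level $k\ge1$, then $g$ is at each of the levels $k-1$ and $k$ with probability at least $1/n$, and is never lower. So for any two levels of $i$, some event about $g$ differs in probability by at least $1/n$.

We treat marks by induction on $t$. The posterior of $(k,z)$ depends on $z$ only through the $V$ terms in which $i$ is at level $k$. In these terms every agent is at level $k-1$ or higher. Each level $t$ or higher lies inside a block of $\Pi_j^{t-1}$. Replacing $\theta_j$ by $[\theta_j]^{t-1}$ therefore annihilates every $V$ term in which $j$ is at such a level.

If $k>t$, all these terms vanish, and the marks are not separated. If $k=t$, only $V_{tj}$ survives. Consider the event that all agents other than $i$ and $j$ have signal $(t,1)$ and, when $t\ge2$, that $\theta_j=(t-1,0)$. This event is determined by $Y_{ij}^t$. Its probability given $\theta_i=(t,z)$ is affine in $z$, with slope

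$$\frac{\kappa}{nd\,\pi_t}\Big(\frac{1-\varepsilon}2\Big)^{n-2}\ \ge\ \frac\varepsilon N,$$

where $\kappa=1$ for $t=1$ and $\kappa=\varepsilon(1-\varepsilon)$ otherwise. This proves the claim, and shows that the depth is $d$.

Each first separation is thus witnessed by an event whose probability differs by at least $\varepsilon/N$. Every posterior has at most $N$ points in its support, and so does every $q_{ij}^t(a)$. By Cauchy–Schwarz, the separating forecasts are at Euclidean distance at least $\varepsilon N^{-3/2}$, as are the full posteriors. This gives (a) and (b).

**Part (c).** We construct a weighted combination of lies whose effect on the reports is almost the same for every agent. Let $\lambda_k=\varepsilon^{1-k}$, and define weights

$$r\big((k,\pm1),(k,0)\big)=\lambda_k,\qquad r\big((k,0),(k,\pm1)\big)=\lambda_k\frac{1-\varepsilon}{2\varepsilon},$$

with all other weights zero. For a signed measure $\mu$ on one agent's signals, put

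$$(L\mu)(a)=\mu(a)\sum_br(a,b)-\sum_b\mu(b)\,r(b,a).$$

Direct substitution gives $L\nu_0=Lw_0=0$ and, for $k\ge1$,

$$L\nu_k=0,\qquad Lu_k=\lambda_ku_k,\qquad Lw_k=\lambda_{k+1}w_k.$$

Let $L_i$ apply $L$ to coordinate $i$. Then $L_iU_{kj}=0$. Also $L_iV_{kj}=\lambda_kV_{kj}$, with the single exception $L_iV_{1i}=0$. Since $\lambda_1=1$,

$$L_iP=\Lambda-\frac{V_{1i}}{nd},\qquad\text{where }\ \Lambda=\frac1{nd}\sum_{k,j}\lambda_kV_{kj}$$

does not depend on $i$. We have $\|V_{kj}\|_1\le1$, so $\|\Lambda\|_1\le 3\lambda_d/(2d)$. Therefore

$$\sum_i\sum_{a,b}P_i(a)\,r(a,b)\,\ell_i(a,b)=\sum_i\langle L_iP,H_i\rangle\le\frac{3\lambda_d\beta}{2d}+\frac1d.$$

All terms on the left are nonnegative. The coefficients $P_i(a)r(a,b)$ at level $d$ alone sum to

$$n\pi_d\cdot2(1-\varepsilon)\lambda_d\ \ge\ \frac{8\lambda_d}{3d}.$$

Hence some lie at level $d$ has loss at most $\frac9{16}\beta+\frac38\varepsilon^{d-1}$. □

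Fix $n$, and let $d\ge2$ and $\delta\le c_n^2$. Consider the structures that satisfy iterated stochastic relevance with depth $d$ and gap at least $\delta$. Taking $\varepsilon=\delta/c_n$, Theorems 2 and 3 place the worst case of the optimal balanced penalty, with payments in $[-1,1]$, between

$$(\delta^2/8n)^d\qquad\text{and}\qquad(\delta/c_n)^{d-1}.$$

It is therefore $\delta^{\Theta(d)}$.

## 5. BALANCED KNOWLEDGE-FREE PEER PREDICTION

If agents may be asked for the whole prior, a folklore construction removes the designer's need to know it. Each agent announces a signal and a prior. If all priors agree, Balanced Peer Prediction is run for that prior. If exactly one agent dissents, she pays a fine of 2, shared by the others. Otherwise nothing is paid. By Theorem 2, truthful reporting is a strict equilibrium under iterated stochastic relevance.

This construction relies on each agent's knowing what she would have believed after signals she did not receive. The mechanisms of [12, 17, 18] do not, and we formalize that property as follows.

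**Definition 3.** *A knowledge-free mechanism* elicits a set of structures from posteriors *if there are maps $\sigma_i$ such that, for every structure in the set, the strategies $s_i(a)=\sigma_i\big(a,P(\cdot\mid a)\big)$ form a quasi-strictly truthful equilibrium for the signal query.*

We will use one fact about full support.

**Lemma 2.** *Let $p,p'$ be strictly positive distributions on $\Theta_{-i}$. If $p(\cdot\mid\theta_j)=p'(\cdot\mid\theta_j)$ for all $j\ne i$ and all $\theta_j$, then $p=p'$.*

*Proof.* For each $j\ne i$, the ratio $p/p'$ depends on $\theta_j$ alone. There are at least two such $j$, so the ratio is constant. □

For a full-support structure, the *second-order stochastic relevance* of [18] asks that any two signals of agent $i$ induce different laws of $\theta_{-(i,j)}$ given some peer's signal $\theta_j$. By Lemma 2, this follows from stochastic relevance. Knowledge-Free Peer Prediction is truthful under this condition [18, Section 4]. So, without balance, all full-support stochastically relevant structures can be elicited from posteriors.

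### 5.1 A Mechanism for One Round

The *Balanced Knowledge-Free Peer Prediction* mechanism is as follows:

1. Each agent $i$ reports a signal $x_i$ and a strictly positive distribution $p_i$ on $\Theta_{-i}$.
2. For each ordered pair $i\ne j$, agent $j$ pays agent $i$ the score $R(p_i^{-j},x_{-(i,j)})$, where $p_i^{-j}$ is the marginal of $p_i$ on $\Theta_{-(i,j)}$.
3. For each unordered pair $\{i,j\}$, both agents pay the fine $\|p_i(\cdot\mid x_j)-p_j(\cdot\mid x_i)\|_2^2$, which compares two distributions on $\Theta_{-(i,j)}$. The other $n-2$ agents share the proceeds equally.

**Theorem 4.** *This mechanism is balanced. For every full-support structure in which $\Pi^1$ consists of singletons, reporting one's true signal and posterior is a strict equilibrium.*

*Proof.* All payments are transfers. Suppose agent $i$ has signal $a$ and the others are truthful. Her report affects her payoff only through the scores she receives and the fines she pays. The truth maximizes every such expected score. It also makes every such fine zero, since both conditional distributions equal $P(\cdot\mid\theta_i,\theta_j)$.

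Any best response $(b,p)$ must therefore do both as well. By full support, zero expected fines imply $p(\cdot\mid\theta_j)=P(\cdot\mid b,\theta_j)$ for all $j\ne i$ and all $\theta_j$. Lemma 2 gives $p=P(\cdot\mid b)$. Maximal scores then imply $q_{ij}^1(b)=p^{-j}=q_{ij}^1(a)$ for all $j\ne i$. Hence $b=a$ and $p=P(\cdot\mid a)$. □

### 5.2 An Impossibility for Two Rounds

A second round requires the mechanism to know whose incentives are already secure. The next construction hides this from every profile of posteriors that matters.

**Theorem 5.** *For every $n\ge3$ there is a set of $n2^n$ full-support structures, with three signals per agent, that no balanced knowledge-free mechanism elicits from posteriors. Each of them satisfies iterated stochastic relevance with depth two.*

*Proof.* Let $\Theta_i=\{+1,-1,*\}$. A *tagging* $\tau$ consists of a function $\tau_j:\{+1,-1\}\to\{1,2\}$ for each agent $j$. Let $P_\tau=W_\tau/Z_\tau$, where $Z_\tau$ is a normalizing constant and

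$$W_\tau(\theta)=\begin{cases}2+\prod_j\theta_j&\text{if no signal is }*,\\ \tau_j(\theta_j)&\text{if }j\text{ is the only agent whose signal is not }*,\\ 1&\text{otherwise.}\end{cases}$$

Let $F_i$ be the set of $2^n$ taggings in which $\tau_i$ is constant and every other $\tau_j$ is nonconstant. Our set consists of the $P_\tau$ with $\tau\in F_1\cup\dots\cup F_n$.

**Depth.** Fix $\tau\in F_i$. For any two agents $g\ne j$, consider the ratio of the probabilities that $q_{gj}^1(a)$ assigns to $(*,\dots,*)$ and to $(+1,\dots,+1)$. Summing $W_\tau$ over $\theta_j$ shows that for $a=\pm1$ this ratio is

$$\frac{\tau_g(a)+2}{5}\in\Big\{\frac35,\frac45\Big\}.$$

For $a=*$ it is an integer divided by 3 or 4, so it takes neither value. The first round thus separates $*$ from $\pm1$ for everyone, and separates $+1$ from $-1$ for every $g\ne i$.

Because $\tau_i$ is constant,

$$W_\tau(+1,\theta_{-i})-W_\tau(-1,\theta_{-i})=\begin{cases}2\prod_{j\ne i}\theta_j&\text{if no entry of }\theta_{-i}\text{ is }*,\\0&\text{otherwise.}\end{cases}\tag{3}$$

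This difference sums to zero over any one coordinate. So agent $i$'s signals $\pm1$ are equally likely and are not separated in the first round. Their posteriors differ, and $Y_{ij}^2$ reveals all of $\theta_{-i}$, so they are separated in the second.

**Impossibility.** Suppose a balanced knowledge-free mechanism and maps $\sigma_j$ elicit the whole set from posteriors. The posterior of agent $j$ at a signal $a=\pm1$ depends on $\tau$ only through the single number $\tau_j(a)$, which we call her tag.

For $z\in\{\pm1\}^n$ and $y\in\{1,2\}^n$, let $G_i(z,y)$ be agent $i$'s expected payment when each agent $j$ plays what $\sigma_j$ prescribes for signal $z_j$ and tag $y_j$. These numbers do not depend on the structure, and $\sum_iG_i=0$. Under $P_\tau$ we have $H_i(z)=G_i(z,\tau(z))$, where $\tau(z)=(\tau_j(z_j))_j$.

Let $\tau\in F_i$ and write $\chi(z)=\prod_jz_j$. Under $P_\tau$, both $\ell_i(+1,-1)$ and $\ell_i(-1,+1)$ are positive. Multiply each by $Z_\tau$ times the probability of the true signal, add, and use (3):

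$$\begin{aligned}0&<\sum_{\theta_{-i}}\big[W_\tau(+1,\theta_{-i})-W_\tau(-1,\theta_{-i})\big]\big[H_i(+1,\theta_{-i})-H_i(-1,\theta_{-i})\big]\\&=2\sum_z\chi(z)\,G_i\big(z,\tau(z)\big).\end{aligned}$$

For fixed $z$, the map $\tau\mapsto\tau(z)$ is a bijection from $F_i$ to $\{1,2\}^n$, since one value determines $\tau_j$ once we know whether it is constant. Summing over $\tau\in F_i$ therefore gives

$$\sum_{z,y}\chi(z)\,G_i(z,y)>0.$$

This holds for every $i$, contradicting $\sum_iG_i=0$. □

## 6. DISCUSSION

### 6.1 Elicitability

Budget balance replaces stochastic relevance by iterated stochastic relevance. The structures lost are exactly those in which, for some partitions of the signals, the dependence within blocks involves all $n$ agents at once. Such structures are nongeneric, as are the failures of stochastic relevance and the examples of Sections 4 and 5. They still constrain the priors near them. With payments in $[-1,1]$, moving each posterior by at most $\xi$ in $\ell_1$ distance changes each imitation loss by at most $2\xi$. Nearby priors therefore admit only small balanced penalties.

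### 6.2 Comparison with the Unbalanced Mechanisms

The structures of Theorem 5 exhibit a three-way conflict between a balanced budget, a designer who does not know the prior, and agents who act only on their signals and posteriors. Any two are achievable. Knowledge-Free Peer Prediction gives up the first, Balanced Peer Prediction gives up the second, and announcing the prior gives up the third. No mechanism achieves all three on these structures.

### 6.3 Future Directions

1. Determine the constant in the exponent of $\delta^{\Theta(d)}$. For small $\delta$ and large $d$, our bounds place it between 1 and 2.
2. Decide whether the impossibility of Theorem 5 persists with binary signals.
3. Find the analogue of untraceable partitions when agents do not share a prior.
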